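# The Golden Ratio Threshold for Stackelberg Equilibria of Large Permuted Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *permuted game*, a leader and a follower choose sets $X$ and $Y$ from a downward-closed family. The follower earns $|X\cap Y|$, and the leader earns $|X\cap\pi(Y)|$ for a fixed permutation $\pi$. Blum, Haghtalab, Hajiaghayi and Seddighin introduced this game for matchings. We ask how much the leader loses because she cannot dictate the follower's choice.

For every family and every permutation, commitment secures a fraction $\rho=1/\varphi^2\approx0.382$ of the payoff she could dictate, where $\varphi$ is the golden ratio. This constant is tight. It is also the exact approximation threshold for games in which best responses and an optimal dictated outcome are efficiently computable: ratio $\rho-\epsilon$ takes polynomial time, and ratio $\rho+\epsilon$ is NP-hard. Side payments change neither conclusion. When $\pi$ is an involution, both constants become $1/2$.

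## 1 Introduction

In a Stackelberg game, a *leader* announces a mixed strategy and a *follower* plays a best response to it. An optimal announcement can be found by linear programming when the payoff matrices are written out [CS06]. In many applications, however, strategies are combinatorial objects and the matrices are exponentially large.

Blum, Haghtalab, Hajiaghayi and Seddighin [BHHS19] showed that efficient best responses do not make such games tractable. Their example is Permuted Matching. Each player picks a matching of a graph. The follower wants to copy the leader, while the leader wants her matching to overlap a permuted copy of his. They proved that the Stackelberg value is APX-hard and gave a $(1/12-\epsilon)$-approximation.

The leader in this game has two tasks. She must find a pair of strategies that pays her well, and she must persuade the follower to play his part. The hardness proof of [BHHS19] involves only the first task. On its instances the Stackelberg value equals the *cooperative value*, which is what the leader would earn if she chose both strategies. Their algorithm loses a factor of three on the second task, by an argument that depends on an edge having only two endpoints.

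This raises a question about the game itself. *If matchings are replaced by an arbitrary downward-closed family, how much can persuasion cost, and is it hard when the first task is easy?*

### 1.1 Our Results and Contributions

We determine both answers exactly. Throughout, families are downward closed, and

$$\rho=\frac1{\varphi^2}=\frac{3-\sqrt5}{2}$$

is the smaller root of $p^2-3p+1$. In short, *a selfish follower costs the leader at most a factor $\varphi^2$, whatever the family. In general she cannot avoid this loss, and recognizing when she can is NP-hard.*

**The cost of persuasion.** Section 3 shows that the Stackelberg value is at least $\rho$ times the cooperative value (Theorem 1). The proof turns any cooperative solution into a commitment on at most two sets, using one best-response computation. Thus, when best responses are efficient, the Stackelberg and cooperative problems have the same approximability up to a factor $\varphi^2$. For involutions the fraction improves to $1/2$ (Theorem 5).

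**The approximation threshold.** Section 4 proves that these fractions are tight (Corollary 8). It also proves that they are computationally optimal, even when linear functions can be maximized in polynomial time over both the strategies and the cooperative solutions (Theorem 9). The constants depend on the order of $\pi$ as follows.

| Order of $\pi$ | Worst ratio of Stackelberg to cooperative value | Approximation threshold when best responses and cooperation are easy (P $\ne$ NP) |
|---|---|---|
| $1$ (trivial) | $1$ | $1$ |
| $2$ | $1/2$ | $1/2$ |
| any fixed $k\ge3$ | $1/\varphi^2$ | $1/\varphi^2$ |

The table is unchanged if the leader may offer side payments. This contrasts with the Incentive Games of [BHHS19], where payments lead to an exact polynomial-time algorithm. Our hard families are described by AND/OR formulas, and we do not claim that $\rho$ is the right constant for matchings.

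**Blind commitment and games on graphs.** Appendix A shows that the best-response computation is needed. For a commitment fixed from the cooperative solution alone, the exact fraction is $3-2\sqrt2\approx0.172$. Appendix B obtains both thresholds for independent sets of explicit graphs. The threshold is $\rho$ on cographs when an optimal cooperative solution is supplied. It is $1/2$ on bipartite graphs with an involutive automorphism, assuming the Unique Games Conjecture.

### 1.2 Related Work

**Permuted and imitation games.** The closest work is [BHHS19]. We take from it the cooperative benchmark, the idea of randomizing between a set and its image, and the use of copies exchanged by $\pi$ in reductions. The new algorithmic step is to replace one of the two sets by the follower's own response. The follower's payoff is a combinatorial version of the imitator's payoff in imitation games [MT10].

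**The value of commitment.** Earlier work compares commitment with simultaneous play [vSZ10, LKC14]. We compare it with full control of the follower. We know of no earlier bound of this kind for permuted games beyond matchings.

**Existing hardness results.** Optimal commitment is hard in Bayesian and extensive-form games [CS06, LC10], and hard to approximate in the Bayesian case [LCM09]. Those results concern other payoff structures. The cooperative problem on its own is an intersection problem of the kind studied in multistage optimization [CTW21]. In our main reduction it is solved exactly, so the hardness comes entirely from the follower's incentives.

## 2 Preliminaries

A *permuted game* $\Gamma=(E,\mathcal F,\pi)$ consists of a finite set $E$, a nonempty family $\mathcal F\subseteq2^E$ closed under taking subsets, and a permutation $\pi$ of $E$. Members of $\mathcal F$ are *feasible*. When the leader plays $X\in\mathcal F$ and the follower plays $Y\in\mathcal F$, their payoffs are

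$$\mathsf{U_L}(X,Y)=|X\cap\pi(Y)|,\qquad \mathsf{U_F}(X,Y)=|X\cap Y|.$$

We represent a mixed strategy of the leader by its marginals $x_e=\Pr[e\in X]$, and write $x(Z)=\sum_{e\in Z}x_e$. The follower chooses a feasible $Y$ maximizing $x(Y)$, and the leader receives $x(\pi(Y))$. As usual, ties are broken in her favor. Her optimal payoff is $\mathsf{SE}(\Gamma)$.

A set $S$ is *cooperative* if both $S$ and $\pi(S)$ are feasible. For feasible $X$ and $Y$, the set $Y\cap\pi^{-1}(X)$ is cooperative. Hence

$$\mathsf{Coop}(\Gamma):=\max_{X,Y\in\mathcal F}\mathsf{U_L}(X,Y)=\max\{|S|:S\text{ is cooperative}\}.$$

In the game *with incentives*, the leader also promises a payment $v_Y\ge0$ for each feasible $Y$. The follower maximizes $x(Y)+v_Y$, and the leader receives $x(\pi(Y))-v_Y$. Her optimal payoff is $\mathsf{SE}^+(\Gamma)$, and clearly $\mathsf{SE}\le\mathsf{SE}^+\le\mathsf{Coop}$. Since payments are nonnegative, the follower's response $Y$ satisfies

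$$v_Y\ge x(Z)-x(Y)\qquad\text{for all }Z\in\mathcal F.\tag{1}$$

Algorithms output explicit lists of sets, rational probabilities and payments. Such an output can be evaluated using linear optimization over $\mathcal F$. One maximizes $(x(Y),x(\pi(Y)))$ lexicographically and compares the maximizer with the sets that carry payments. So our hardness results for the value also apply to finding a good commitment.

## 3 From Cooperation to Commitment

We begin with an example that explains where the golden ratio comes from.

**Example 3.1.** Let $S$, $N=\pi(S)$ and $\pi(N)$ be disjoint sets of size $M$, and fix $A\subseteq S$ of size $\alpha M$. The feasible sets are the subsets of $S$ and the subsets of $A\cup N$. The cooperative value is $M$.

Suppose the leader plays $N$ with probability $p$ and $S$ otherwise. The follower stays with $S$ as long as $p\le(1-p)(1-\alpha)$, so she can earn $\frac{1-\alpha}{2-\alpha}M$. Alternatively, she can play $A\cup N$ herself and earn $\alpha M$. The two payoffs coincide at $\alpha=\rho$.

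In the example, a set that tempts the follower away from $S$ is itself a good strategy for the leader. The following algorithm exploits this in general.

> **Algorithm 1.** *Input:* a cooperative set $S$ and a number $p\in(0,1)$.
>
> 1. Let $N=\pi(S)$.
> 2. Compute any best response $T$ to the strategy that plays $N$ with probability $p$ and $S$ otherwise.
> 3. Commit to playing $N$ with probability $p$ and $T$ otherwise.

**Theorem 1.** *In every permuted game and for every $0<p\le\rho$, Algorithm 1 earns at least $p|S|$. In particular, $\mathsf{SE}(\Gamma)\ge\rho\cdot\mathsf{Coop}(\Gamma)$.*

The proof has two steps. First, the follower still plays $T$ after the change of strategy. Second, he gives up elements of $S$ only in exchange for many more elements of $N$, and this forces $T$ to overlap $\pi(T)$. Write

$$x=(1-p)\mathbf 1_S+p\mathbf 1_N,\qquad x'=(1-p)\mathbf 1_T+p\mathbf 1_N,\qquad m=|S|,\qquad d=|S\setminus T|.$$

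We do not assume that $S$ and $N$ are disjoint.

**Lemma 2.** *The set $T$ is a best response to $x'$.*

*Proof.* For every feasible $Y$ we have $|T\setminus Y|\ge|S\cap T|-|S\cap Y|$. Therefore

$$x'(T)-x'(Y)=(1-p)|T\setminus Y|+p\big(|N\cap T|-|N\cap Y|\big)\ge x(T)-x(Y)\ge0.\qquad\square$$

**Lemma 3.** $|N\cap T|\ge\frac{1-p}{p}\,d$.

*Proof.* Since $S$ is feasible,

$$(1-p)(m-d)+p|N\cap T|=x(T)\ge x(S)\ge(1-p)m.\qquad\square$$

*Proof of Theorem 1.* Since $\pi$ is a bijection, $|N\cap\pi(T)|=|S\cap T|=m-d$. So exactly $d$ elements of $N$ lie outside $\pi(T)$. Lemma 3 then gives

$$|T\cap\pi(T)|\ge|N\cap T|-d\ge\frac{1-2p}{p}\,d.$$

By Lemma 2, the leader earns at least

$$
\begin{aligned}
x'(\pi(T))&=p(m-d)+(1-p)\,|T\cap\pi(T)|\\
&\ge pm+\frac{(1-p)(1-2p)-p^2}{p}\,d\\
&=pm+\frac{p^2-3p+1}{p}\,d .
\end{aligned}
$$

The last term is nonnegative because $p\le\rho$. $\square$

Favorable tie-breaking is not essential, by a standard perturbation (cf. [vSZ10]). Replace $x'$ by $(1-\eta)x'+\eta\mathbf 1_T$ for a small $\eta>0$. Every best response then contains $T$, so every best response pays the leader at least $(1-\eta)p|S|$.

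Downward closure, on the other hand, cannot be dropped. Let the only strategies be $\{s\}$ and $\{\pi(s)\}\cup K$, where $s\notin K$, $\pi(s)\notin K$, and $\pi$ maps the second set outside both. A dictating leader earns $1$. A committing leader is paid only if the follower chooses $\{s\}$, which limits her to $1/(|K|+2)$.

**Corollary 4.** *Consider a class of permuted games with polynomial-time best responses, and fix $\epsilon>0$. A polynomial-time $\gamma$-approximation for the largest cooperative set gives a $\gamma(\rho-\epsilon)$-approximate commitment, with or without incentives. Conversely, a polynomial-time $\gamma$-approximate commitment, together with the follower's response, gives a $\gamma\rho$-approximate cooperative set.*

*Proof.* For the first claim, run Algorithm 1 with a rational $p\in[\rho-\epsilon,\rho]$ and use $\mathsf{SE}^+\le\mathsf{Coop}$. For the second, let $Y$ be the response. Some $X$ in the leader's support has $|Y\cap\pi^{-1}(X)|\ge\gamma\,\mathsf{SE}\ge\gamma\rho\,\mathsf{Coop}$. $\square$

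As an illustration, cooperative sets in Permuted Matching form a 4-set packing problem. Each edge $e$ is represented by its endpoints in one copy of the vertex set and the endpoints of $\pi(e)$ in another. Cygan's $(3/5-\epsilon)$-approximation for 4-set packing [Cyg13] therefore gives ratio $0.229$, compared with $1/12$ in [BHHS19].

Involutions admit a better constant and need no best-response computation.

**Theorem 5.** *If $\pi^2$ is the identity and $S$ is cooperative, then playing $S$ and $\pi(S)$ with equal probability earns at least $|S|/2$.*

*Proof.* The marginals are invariant under $\pi$. So every best response $T$ satisfies $x(\pi(T))=x(T)\ge x(S)\ge|S|/2$. $\square$

## 4 Permuted Games on Formulas

We now show that Theorems 1 and 5 cannot be improved, even for families with very simple descriptions. A *formula* is a rooted tree that generates a downward-closed family by three rules.

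- A leaf labeled $e$ generates $\{\emptyset,\{e\}\}$.
- An OR gate generates the union of its children's families.
- An AND gate has children on pairwise disjoint sets of elements. It generates all unions of one member from each child's family.

A formula is *read-once* if no label is repeated.

**Observation 1.** *A maximum-weight member of the family generated by a formula can be found in polynomial time.*

*Proof.* Work upward from the leaves, taking maxima at OR gates and sums at AND gates. $\square$

### 4.1 Hardness of approximation

We reduce from the following auxiliary problem.

> **Common Set**
>
> *Input:* read-once formulas, each using every element of a set $U$, for two families $\mathcal A$ and $\mathcal B$; and an integer $m$ bounding the size of all their members.
>
> *Output:* the largest size $\tau$ of a set in $\mathcal A\cap\mathcal B$.

**Lemma 6.** *For every $\delta>0$, it is NP-hard to distinguish $\tau=m$ from $\tau\le\delta m$, even when $m\ge1/\delta$.*

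This lemma restates the hardness of Label Cover, and we prove it at the end of the section. The main work is to embed the two families in a game where cooperation is easy.

Fix $k\ge3$ and a partition $U=U'\cup U''$. Let $\mathcal A'$ and $\mathcal A''$ be downward-closed families on $U'$ and $U''$, whose members have size at most $m'$ and $m''$ respectively. Put $M=m'+m''$ and

$$\mathcal A=\{A'\cup A'':A'\in\mathcal A',\ A''\in\mathcal A''\}.$$

Let $\mathcal B$ be a downward-closed family on $U$, and let $\tau$ be the largest size of a set in $\mathcal A\cap\mathcal B$.

The *layered game* has ground set $U\times\mathbb Z_k$ and permutation $\pi(u,j)=(u,j+1)$, which has order $k$. For $Z\subseteq U$, write $Z^j=Z\times\{j\}$. The feasible sets are of three types:

1. $A^0\cup B^1$ with $A\in\mathcal A$ and $B\in\mathcal B$;
2. $A^0\cup B^1$ with $A\in\mathcal A'$ and $B\subseteq U$ arbitrary;
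3. single elements of the layers $2,\dots,k-1$.

Sets of type 2 make cooperation easy, but they also tempt the follower to abandon $U''$.

**Lemma 7.** *In the layered game,*

$$\mathsf{SE}^+\le\max\Big\{m',\ \frac{Mm''}{M+m''}\Big\}+\tau+1.$$

*Proof.* Fix a leader strategy with marginals $x$. Let $Y$ be the follower's response and $v$ the payment he receives. If $Y$ is of type 3, the leader earns at most $1$.

Otherwise $Y=A^0\cup B^1$ with $A\in\mathcal A$, and $\pi(Y)=A^1\cup B^2$. A feasible set has at most one element in layer 2. So the leader earns at most $x(A^1)-v+1$. If $A\subseteq U'$, then $x(A^1)\le m'$ and we are done.

Assume then that $A''=A\cap U''$ is nonempty. In this case $Y$ is not of type 2, so $B\in\mathcal B$ and $|A\cap B|\le\tau$. Let $\lambda$ be the probability that the leader's set meets $(U'')^0$. We bound $x(A^1)-v$ in two ways.

First, a feasible set that meets $(U'')^0$ is of type 1. Its part in layer 1 belongs to $\mathcal B$, so it contains at most $\tau$ elements of $A^1$. Any other set contains at most $|A|\le M$ of them. Hence

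$$x(A^1)-v\le\tau+(1-\lambda)M.\tag{2}$$

Second, the follower could play the type 2 set $Z=(A\cap U')^0\cup U^1$. By (1),

$$v\ge x(Z)-x(Y)=x(U^1\setminus B^1)-x\big((A'')^0\big)\ge x(A^1)-\tau-\lambda m''.$$

Hence

$$x(A^1)-v\le\tau+\lambda m''.\tag{3}$$

For every $\lambda$, we have $\min\{(1-\lambda)M,\lambda m''\}\le Mm''/(M+m'')$. So (2) and (3) prove the lemma. $\square$

When $m'=\alpha M$, the maximum in Lemma 7 equals $M\max\{\alpha,\frac{1-\alpha}{2-\alpha}\}$. The second expression is decreasing in $\alpha$, and the two meet at $\alpha=\rho$.

For order two we use a different bound. Suppose that $\pi$ maps feasible sets to feasible sets, and that feasible sets have size at most $r$. Applying (1) with $Z=\pi(Y)$ shows that the leader earns at most $\min\{x(Y),x(\pi(Y))\}$. Moreover,

$$x(Y)+x(\pi(Y))\le x(E)+x(Y\cap\pi(Y))\le r+|Y\cap\pi(Y)|.$$

It follows that

$$\mathsf{SE}^+\le\frac12\Big(r+\max_{Y\in\mathcal F}|Y\cap\pi(Y)|\Big).\tag{4}$$

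Define $\rho_2=1/2$, and $\rho_k=\rho$ for $k\ge3$.

**Corollary 8.** *For each $k\ge2$, consider the permuted games with $\mathsf{Coop}>0$ whose permutation has order $k$. The infimum over these games of $\mathsf{SE}/\mathsf{Coop}$, and also of $\mathsf{SE}^+/\mathsf{Coop}$, is $\rho_k$.*

*Proof.* The lower bounds are Theorems 1 and 5.

For $k\ge3$, take $|U|=M$ and $|U'|=m'=\lceil\rho M\rceil$. Let $\mathcal A'$ and $\mathcal A''$ contain all subsets of $U'$ and $U''$, and let $\mathcal B=\{\emptyset\}$. Then $U^0$ is a largest cooperative set, while Lemma 7 gives $\mathsf{SE}^+\le\rho M+2$. Now let $M$ grow.

For $k=2$, let $\pi$ exchange two elements, and let the feasible sets be those of size at most one. Then $\mathsf{Coop}=1$, and (4) gives $\mathsf{SE}^+\le1/2$. $\square$

**Theorem 9.** *Fix $k\ge2$ and $\epsilon>0$. It is NP-hard to approximate either $\mathsf{SE}$ or $\mathsf{SE}^+$ within ratio $\rho_k+\epsilon$ in permuted games whose permutation has order $k$. This holds even when the input contains formulas for both the feasible sets and the cooperative sets.*

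By Observation 1, Corollary 4 and Theorem 5, these same games can be approximated within $\rho_k-\epsilon$ in polynomial time.

*Proof.* Put $\delta=\epsilon/4$ and take an instance from Lemma 6.

**The case $k\ge3$.** Choose integers $0<a<b$ such that $\alpha=a/b$ satisfies

$$\max\Big\{\alpha,\frac{1-\alpha}{2-\alpha}\Big\}\le\rho+\delta.$$

Take $b$ disjoint copies of the instance. Let $\mathcal A'$ be the AND of the first $a$ copies of the first family, and $\mathcal A''$ the AND of its remaining copies. Let $\mathcal B$ be the AND of all $b$ copies of the second family. Then $m'=\alpha M$ with $M=bm$, and the largest common set has size either $M$ or at most $\delta M$.

Form the layered game. Its three types of feasible sets directly give a formula of polynomial size.

We next identify the cooperative sets. Every singleton is feasible, and hence cooperative. If a cooperative set has at least two elements, then both it and its image lie in layers 0 and 1. Since $k\ge3$, it lies in layer 0. Conversely, $A^0$ is cooperative for every $A\in\mathcal A$, because $A^1$ is of type 2. So the cooperative sets are exactly the singletons and the sets $A^0$ with $A\in\mathcal A$. This family also has a formula, which does not involve $\mathcal B$.

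Suppose there is a common set $H$ of size $M$. The leader plays $H^0\cup H^1$, and copying her is a best response. This pays her $|H^1|=M$, so $\mathsf{SE}\ge M$. In the other case, Lemma 7 gives

$$\mathsf{SE}^+\le(\rho+\delta)M+\delta M+1\le(\rho+3\delta)M<(\rho+\epsilon)M.$$

**The case $k=2$.** Use a single copy of the instance, with ground set $U\times\mathbb Z_2$ and $\pi$ exchanging the layers. The feasible sets are $A^0\cup B^1$ and $B^0\cup A^1$, for $A\in\mathcal A$ and $B\in\mathcal B$. This family has a formula and is preserved by $\pi$, so it coincides with the cooperative family.

If $H$ is a common set of size $m$, then playing $H^0\cup H^1$ earns $2m$. Otherwise every feasible $Y$ has $|Y|\le2m$ and $|Y\cap\pi(Y)|\le2\delta m$. Then (4) gives $\mathsf{SE}^+\le(1+\delta)m<(\frac12+\epsilon)\,2m$. $\square$

It remains to prove Lemma 6.

*Proof of Lemma 6.* A Label Cover instance is a bipartite graph with $m$ edges, finite alphabets $\Sigma$ and $\Sigma'$, and a map $f_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $e$ if $f_e$ sends the left label of $e$ to its right label. For every $\delta>0$ there are alphabets for which it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies at most $\delta m$ of them [ALMSS98, Raz98].

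Let $U$ consist of the pairs $(e,\sigma)$ with $e$ an edge and $\sigma\in\Sigma$. Writing $\bigwedge$ and $\bigvee$ for AND and OR, and omitting empty gates, define

$$\mathcal A=\bigwedge_{u\text{ left}}\ \bigvee_{\sigma\in\Sigma}\ \bigwedge_{e\ni u}(e,\sigma),\qquad
\mathcal B=\bigwedge_{w\text{ right}}\ \bigvee_{\sigma'\in\Sigma'}\ \bigwedge_{e\ni w}\ \bigvee_{\sigma\in f_e^{-1}(\sigma')}(e,\sigma).$$

Each formula uses every element exactly once. Each generated set contains at most one pair per edge, and so has size at most $m$.

A common set is consistent with one label at every left vertex and one at every right vertex, and this labeling satisfies each edge that appears in the set. Conversely, the satisfied edges of any labeling give a common set. So $\tau$ is the maximum number of satisfiable edges. Taking disjoint copies ensures $m\ge1/\delta$. $\square$

## A Commitment Without a Best-Response Computation

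A leader who knows only that $S$ is cooperative can safely play only subsets of $S$ and subsets of $\pi(S)$. Call a distribution over such sets *blind*.

**Theorem 10.** *For every cooperative set $S$, playing $\pi(S)$ with probability $1-1/\sqrt2$ and $S$ otherwise earns at least $(3-2\sqrt2)|S|$. Conversely, for each $m$ there are $E$, $\pi$ and $S$ with $|S|=m$ such that every blind strategy earns at most $(3-2\sqrt2)m+1$ for some family in which $S$ is a largest cooperative set.*

*Proof.* Use the notation of Section 3 with $p=1-1/\sqrt2$. Since $|N\cap T|\le m$, Lemma 3 gives $d\le pm/(1-p)$. The strategy $x$ therefore earns at least

$$p(m-d)\ge\frac{p(1-2p)}{1-p}\,m=(3-2\sqrt2)m.$$

For the converse, let $\pi$ cyclically permute three disjoint sets $S$, $N$ and $J$ of size $m$. Elements of $J$ will be infeasible, so $S$ will be a largest cooperative set. Given a blind strategy $x$, put $s=x(S)$ and $\nu=x(N)$. Then $s+\nu\le m$.

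If $\nu=0$ or $\nu>s$, let the feasible sets be the subsets of $S$ and the subsets of $N$. The leader earns nothing.

Otherwise put $t=\nu/s\in(0,1]$. Order the elements $e\in S$ by increasing $x_{\pi(e)}/x_e$, placing those with $x_e=0$ last. Let $A$ be the shortest prefix with $x(A)>s-\nu$, and let $P$ be $A$ without its last element. The ordering gives $x(\pi(P))\le t\,x(P)\le t(s-\nu)$. Since $s\le m/(1+t)$,

$$x(\pi(A))\le\frac{t(1-t)}{1+t}\,m+1\le(3-2\sqrt2)m+1.$$

The last step uses the identity $(3-2\sqrt2)(1+t)-t(1-t)=(t+1-\sqrt2)^2$.

Let the feasible sets be the subsets of $S$ and the subsets of $A\cup N$. Since $x(A\cup N)>s$, every best response lies inside $A\cup N$. So the leader earns at most $x(\pi(A))$. $\square$

## B The Thresholds for Independent Sets of Graphs

Here $\mathcal F$ is the family of independent sets of a graph. A read-once formula generates the independent sets of a cograph, with AND corresponding to disjoint union and OR to join. Best responses take polynomial time on both cographs and bipartite graphs.

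**Theorem 11.** *On cographs, it is NP-hard to approximate $\mathsf{SE}$ within any positive constant. If a largest cooperative set is supplied with the input, then for every $\epsilon>0$ ratio $\rho-\epsilon$ is achievable in polynomial time and ratio $\rho+\epsilon$ is NP-hard.*

*Proof.* Take an instance from Lemma 6. Let $\Gamma_1$ have feasible sets $A^0\cup B^1$ for $A\in\mathcal A$ and $B\in\mathcal B$, with $\pi$ exchanging the two layers. This family has a read-once formula. In a cooperative set, both $A$ and $B$ belong to $\mathcal A\cap\mathcal B$, so $\mathsf{Coop}(\Gamma_1)\le2\tau$. Playing $H^0\cup H^1$ for a largest common set $H$ earns $2\tau$. Thus $\mathsf{SE}(\Gamma_1)=2\tau$, which proves the first claim.

The algorithm in the second claim is Algorithm 1. For hardness, let $\Gamma_2$ be the game of Corollary 8 with $k=3$ and $M=2m$, on a fresh ground set. It too has a read-once formula: any subset of $(U')^0$ may be combined with a subset of $(U'')^0$ or a subset of $U^1$, and the elements of layer 2 occur alone. Join the two cographs, and let $\pi$ act on each part as before. The set $U^0$ of $\Gamma_2$ is a largest cooperative set, and we supply it.

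Every feasible set lies in one part. Suppose the follower's response lies in part $i$. Replacing the leader's sets in the other part by $\emptyset$ preserves her payoff, and his set remains a best response. So the value of the joined game is $\max\{\mathsf{SE}(\Gamma_1),\mathsf{SE}(\Gamma_2)\}$. This is $2m$ when $\tau=m$. It is at most $(\rho+\delta)\,2m$ when $\tau\le\delta m$ and $\delta\le\rho$. $\square$

**Theorem 12.** *Suppose the graph is bipartite and $\pi$ is an automorphism of order two. Then ratio $1/2$ is achievable in polynomial time. Assuming the Unique Games Conjecture, ratio $1/2+\epsilon$ is NP-hard for every $\epsilon>0$.*

*Proof.* Every independent set is cooperative, so we can apply Theorem 5 to a maximum independent set.

Khot and Regev [KR08] proved the following under the conjecture, for every $\delta>0$. It is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(\frac12-\delta)n$ from those whose independent sets all have size at most $\delta n$. (Their vertex weights are removed by duplicating vertices.)

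Given such a graph $G$, take two copies of its vertex set, and join $(u,0)$ to $(w,1)$ whenever $uw$ is an edge of $G$. Let $\pi$ exchange the copies.

In the first case, playing both copies of a large independent set earns at least $(1-2\delta)n$. In the second case, consider any feasible $Y$. The vertices of $G$ with both copies in $Y$ are independent in $G$. Hence $|Y\cap\pi(Y)|\le2\delta n$ and $|Y|\le(1+\delta)n$. By (4), the leader earns at most $(1+3\delta)n/2$. The ratio between the two cases tends to $1/2$ as $\delta\to0$. $\square$
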